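# Existence Results for Nonconvex Mixed Variational Inequalities: An Oriented Ky Fan Inequality and Its Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an arbitrary square matrix, we determine the lower semicontinuous functions $h:\mathbb R^n\to\mathbb R$ for which the associated mixed variational inequality is solvable on every compact convex set, for every constant term of the operator and every positive multiple of $h$. They are the functions that are convex along all directions outside an explicit cone. For a nonsymmetric matrix, the cone is defined by a reverse Cauchy–Schwarz inequality, and sufficiency follows from an oriented version of Ky Fan's inequality: under a smoothness assumption in the first argument, diagonal quasiconvexity is needed only on the simplices where a Jacobian determinant is positive. We also treat analytic operators, and we prove that a $C^1$ operator on an open convex set yields solvability on all compact convex subsets with every smooth quasiconvex function if and only if it is the gradient of a concave function. Existence results on unbounded sets follow under asymptotic conditions.

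**Keywords** Mixed variational inequalities · Nonconvex functions · Equilibrium problems · Topological degree · Asymptotic analysis

**Mathematics Subject Classification** 49J40 · 90C26 · 90C33 · 47H11

## 1 Introduction

Mixed variational inequalities describe equilibria in which an operator $T$ is coupled with a cost or an energy $h$, as happens in circuit theory and in market models (see [1,2]). When $T$ is continuous and $h$ is convex and lower semicontinuous, solutions exist on every compact convex set, and the difficulties come from unbounded feasible sets. When $h$ is not convex, solutions may fail to exist even on a segment.

Iusem and Lara [3] developed an asymptotic existence theory for nonconvex $h$. It rests on the *mixed variational inequality property* (MVIP) of Wang [4], that is, on solvability over all compact convex subsets. In the affine part of [3], where the matrix is copositive and need not be monotone, this property is taken for granted. It can fail, as an example in the same paper shows, and the authors later published a corrective note [5]. One is left with a basic question: which nonconvex functions are compatible with a given operator? The case of quasiconvex functions is singled out for future work at the end of [3].

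The available sufficient conditions come mostly from equilibrium problems. They require quasiconvexity or diagonal quasiconvexity of the bifunction [6,7], the absence of cycles of strict improvements [8], or generalized monotonicity and related intersection properties [9,10]. Algorithms for a class of nonconvex $h$ are given in [11]. Converse theorems are known for Minty variational inequalities [12,13]. We know of no exact condition for nonmonotone operators and nonconvex functions.

In this paper, we give such a condition for every matrix $A$. Let $h:\mathbb R^n\to\mathbb R$ be lower semicontinuous. We prove that the pair $(x\mapsto Ax+a,\ \lambda h)$ has the MVIP for all $a\in\mathbb R^n$ and all $\lambda>0$ if and only if every direction $d$ along which $h$ is not convex satisfies $\langle Ad,d\rangle\le 0$ and, when $A$ is not symmetric, also

$$\langle Ad,d\rangle\langle Av,v\rangle\le\langle Ad,v\rangle\langle Av,d\rangle,\quad\forall\,v\in\mathbb R^n .$$

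For symmetric $A$ it is enough to consider $\lambda=1$. For nonsymmetric $A$ the factor $\lambda$ cannot be removed. The theorem exhibits a class of solvable problems that have no potential and satisfy none of the conditions listed above. In this class, the symmetric part of $A$ has exactly one negative eigenvalue.

Solvability of this class comes from a strengthening of Ky Fan's inequality for bifunctions that are smooth in their first argument (Theorem 3.1). Its proof uses classical tools: the normal map of Robinson [14], and the counting of solutions with signs, as in [15–17]. Jacobians of normal maps are also used in [18] for nonmonotone problems with $h=0$. What we add is that the sign of the index allows one to discard part of the convexity assumption, and that for nonsymmetric affine operators the remaining convexity is necessary in the sense stated above. In dimension one, the underlying phenomenon is the familiar fact that upward jumps do not destroy fixed points (cf. [19]).

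Section 2 contains the notation and three lemmas. In Sect. 3, we prove the general existence theorem and the characterization for affine operators. We then consider nonlinear operators, quasiconvex functions and unbounded feasible sets, and we close with a comparison with known results on equilibrium problems.

## 2 Preliminaries and Basic Definitions

We use the Euclidean inner product and norm. The closure, interior, relative interior and convex hull of a set are written $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{conv}$. We abbreviate lower and upper semicontinuous to lsc and usc. A map is $C^1$ on a set if it is the restriction of a $C^1$ map defined on an open neighborhood of that set. An *ellipse* is a filled ellipse in a two-dimensional affine subspace.

The asymptotic cone $K^\infty$ of a set $K$ consists of the limits of sequences $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. For a function $g$ on $K$, extended by $+\infty$ outside $K$, we set (see [20])

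$$g^\infty(u):=\inf\Big\{\liminf_{k\to+\infty}\frac{g(t_ku_k)}{t_k}:\ t_k\to+\infty,\ u_k\to u\Big\}.$$

Let $K\subset\mathbb R^n$ be convex and $h:K\to\mathbb R$. We say that $h$ is *convex along* $d\neq0$ if it is convex on every segment of $K$ parallel to $d$. The set of nonzero directions along which $h$ is not convex is denoted by $N(h)$. Thus, $h$ is convex iff $N(h)=\emptyset$. We will often use the following assumption.

$(H)$ $K$ is convex with nonempty interior, $h:K\to\mathbb R$ is lsc, and either $K$ is open or $h$ is continuous.

**Lemma 2.1** *Suppose that $(H)$ holds. Then:*

(i) *For each $d\in N(h)$ there is a compact segment $I\subset\operatorname{int}K$ such that, for every $\varepsilon>0$, there exist $x_0\in I$ and $s\in\,]0,\varepsilon[$ with $x_0\pm sd\in I$ and $2h(x_0)>h(x_0+sd)+h(x_0-sd)$.*

(ii) $N(h)\subset\operatorname{cl}\operatorname{int}N(h)$.

*Proof* (i) There is a compact segment $I\subset K$, parallel to $d$, on which $h$ exceeds its chord at some point. We may assume that $I\subset\operatorname{int}K$. Indeed, if $K$ is not open, then $h$ is continuous, and we apply a homothety close to the identity and centered in $\operatorname{int}K$.

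Suppose that the assertion fails for some $\varepsilon$. Then the second differences of $h$ are nonnegative on all sufficiently fine uniform partitions of $I$. Hence, $h$ does not exceed its chord at the points of these partitions. These points are dense and $h$ is lsc, so $h$ does not exceed its chord anywhere on $I$, a contradiction.

(ii) If $h$ is continuous, the segment in (i) can be tilted slightly, so $N(h)$ is open. If $h$ is not continuous, then $K$ is open. A finite function on an open convex set that is convex along the vectors of a basis is continuous [21, Theorem 2.31]. Therefore, the directions along which $h$ is convex lie in a hyperplane, and $N(h)$ contains the complement of that hyperplane, which is open and dense. □

Given $A\in\mathbb R^{n\times n}$ and a subspace $V\neq\{0\}$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $A_V:=\Pi_VA|_V:V\to V$. We set

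$$G_A(v_1,\dots,v_k):=\det\big(\langle Av_j,v_i\rangle\big)_{i,j=1}^k .$$

This number vanishes if the vectors are linearly dependent. If they form a basis of $V$, it has the sign of $\det A_V$. It does not change when a multiple of one vector is added to another.

**Definition 2.1** For $A\in\mathbb R^{n\times n}$, consider the closed cones

$$\Lambda_1(A):=\{d:\langle Ad,d\rangle\le0\},\qquad \Lambda_2(A):=\{d\in\Lambda_1(A):G_A(d,v)\le0,\ \forall\,v\in\mathbb R^n\}.$$

We set $\Lambda(A):=\Lambda_1(A)$ if $A$ is symmetric, and $\Lambda(A):=\Lambda_2(A)$ otherwise.

Write $A=B+W$, with $B$ symmetric and $W$ skew-symmetric. Then

$$G_A(d,v)=\langle Ad,d\rangle\langle Av,v\rangle-\langle Ad,v\rangle\langle Av,d\rangle=G_B(d,v)+\langle Wd,v\rangle^2. \tag{1}$$

Let $H_d:=\{v:\langle Av,d\rangle=0\}$. Expanding the determinant along its first row gives

$$G_A(d,v_2,\dots,v_k)=\langle Ad,d\rangle\,G_A(v_2,\dots,v_k),\quad\forall\,v_2,\dots,v_k\in H_d. \tag{2}$$

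**Lemma 2.2** *Let $A\in\mathbb R^{n\times n}$.*

(i) *If $\langle Ad,d\rangle<0$, then $d\in\Lambda_2(A)$ iff $\langle Av,v\rangle\ge0$ for all $v\in H_d$.*

(ii) *If $O$ is an open subset of $\Lambda_2(A)$, then $\det A_V\le0$ for every subspace $V$ that contains a nonzero vector of $\operatorname{cl}O$.*

*Proof* (i) We have $\mathbb R^n=\mathbb Rd\oplus H_d$, so it suffices to test $G_A(d,v)\le0$ for $v\in H_d$. Now apply (2).

(ii) We may assume that $O\ne\emptyset$. If $B=0$, then (1) gives $Wd=0$ on $O$, so $A=0$ and we are done. If $B\neq0$, the vectors $d\in O$ with $\langle Ad,d\rangle<0$ are dense in $O$. Fix such a $d$, and take any $v_2,\dots,v_k$. After subtracting multiples of $d$, we may assume that they lie in $H_d$. By (i), the matrix $(\langle Av_j,v_i\rangle)_{i,j\ge2}$ has a nonnegative quadratic form. It therefore has no negative real eigenvalue, and its determinant is nonnegative. By (2), $G_A(d,v_2,\dots,v_k)\le0$. This inequality extends by continuity to all $d\in\operatorname{cl}O$, and the result follows. □

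**Lemma 2.3** *Let $O$ be an open set that is not contained in $\Lambda(A)$. Then there exist a subspace $V$ of dimension one or two containing a nonzero vector of $O$, a symmetric positive definite operator $M$ on $V$, and $c>0$ such that*

$$\|(A_V+sM)v\|\ge c\|v\|,\quad\forall\,v\in V,\ \forall\,s\ge0. \tag{3}$$

*Proof* It suffices to make $A_V+sM$ invertible for all $s\ge0$, since the inverse is then continuous in $s$ and tends to zero as $s\to+\infty$.

Take $d\in O\setminus\Lambda(A)$. If $\langle Ad,d\rangle>0$, let $V=\mathbb Rd$ and let $M$ be the identity. Otherwise, $W\neq0$ and $G_A(d,v)>0$ for some $v$. After a small perturbation of $(d,v)$, we also have $\langle Wd,v\rangle\neq0$. Let $V$ be the plane spanned by $d$ and $v$. In a suitable orthonormal basis,

$$A_V=\begin{pmatrix}\sigma_1&\omega\\-\omega&\sigma_2\end{pmatrix},\qquad\sigma_1\ge\sigma_2,\quad\omega\ne0,\quad\det A_V>0 .$$

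If $\sigma_1<0$, take $M=\operatorname{diag}(-\sigma_1,-\sigma_2)$. Then $\det(A_V+sM)=(1-s)^2\sigma_1\sigma_2+\omega^2>0$. If $\sigma_1\ge0$, take $M=\operatorname{diag}(\varepsilon,1)$. Then

$$\det(A_V+sM)=\det A_V+s\sigma_1+\varepsilon s(\sigma_2+s)\ge\det A_V-\varepsilon\sigma_2^2/4,$$

which is positive for small $\varepsilon>0$. □

## 3 Mixed Variational Inequalities

Let $K\subset\mathbb R^n$ be nonempty and convex, $T:K\to\mathbb R^n$ and $h:K\to\mathbb R$. Set

$$\varphi(x,y):=\langle T(x),y-x\rangle+h(y)-h(x).$$

The mixed variational inequality on a convex set $D\subset K$ is the problem

$$\text{find }\overline x\in D:\quad\varphi(\overline x,y)\ge0,\quad\forall\,y\in D. \tag{4}$$

We write $S(T;h;D)$ for its solution set, and $S(A,a;h;D)$ when $T(x)=Ax+a$.

**Definition 3.1** ([4]; see [3, Definition 3.1]) The pair $(T,h)$ has the MVIP on $K$ if $S(T;h;D)\neq\emptyset$ for every nonempty, compact and convex set $D\subset K$.

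### 3.1 The General Case

We begin with an arbitrary bifunction $f:D\times D\to\mathbb R$, under the following assumptions.

$(f0)$ $f(x,x)\ge0$ for all $x\in D$, and $f(\cdot,y)$ is usc for all $y\in D$.

$(f1)$ $f(\cdot,y)-f(\cdot,y')$ is $C^1$ on $D$ for all $y,y'\in D$.

No regularity in the second argument is assumed. For $k\geq1$, $y_0,\dots,y_k\in D$ and $x\in\operatorname{ri}\operatorname{conv}\{y_0,\dots,y_k\}$, define

$$\Delta_f(x;y_0,\dots,y_k):=\det\Big(\big\langle\nabla_x[f(x,y_i)-f(x,y_0)],\,y_j-y_0\big\rangle\Big)_{i,j=1}^k .$$

This determinant vanishes if the points $y_i$ are affinely dependent.

**Theorem 3.1** (Oriented Ky Fan inequality) *Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $f$ satisfy $(f0)$ and $(f1)$. Suppose that, for all $k\geq 1$, $y_0,\dots,y_k\in D$ and $x\in\operatorname{ri}\operatorname{conv}\{y_0,\dots,y_k\}$,*

$$\Delta_f(x;y_0,\dots,y_k)>0\ \Longrightarrow\ \max_{0\le i\le k}f(x,y_i)\ge0. \tag{5}$$

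*Then there exists $\overline x\in D$ such that $f(\overline x,y)\ge0$ for all $y\in D$.*

*Proof* Suppose that there is no such point. By $(f0)$ and compactness, there exist $y_0,\dots,y_m\in D$ and $\eta>0$ such that

$$\min_{0\le j\le m}f(x,y_j)<-\eta,\quad\forall\,x\in D. \tag{6}$$

Let $\Sigma$ be the unit simplex of $\mathbb R^{m+1}$. For $\mu\in\Sigma$, set

$$x(\mu):=\sum_{j=0}^m\mu_jy_j,\qquad c_j(\mu):=f(x(\mu),y_j)-f(x(\mu),y_0),\quad j=0,\dots,m .$$

By $(f1)$, the map $c=(c_0,\dots,c_m)$ is $C^1$ on $\Sigma$. Let $\pi$ be the metric projection onto $\Sigma$, and define

$$F(z):=c(\pi(z))+z-\pi(z),\quad z\in\mathbb R^{m+1}.$$

The map $F$ is Lipschitz and $F(z)-z$ is bounded. Hence, for each $w$, the Brouwer degree of $F$ at $w$ on a sufficiently large ball equals $1$.

Recall that $\pi_j(z)=\max\{z_j-\theta,0\}$, where $\theta=\theta(z)$ is determined by $\sum_j\pi_j(z)=1$. Let $E$ be the union of the finitely many hyperplanes

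$$\Big\{z:\ |J|\,z_i=\sum_{j\in J}z_j-1\Big\},\qquad J\neq\emptyset,\quad i\notin J .$$

Take $z\notin E$, and put $\mu=\pi(z)$ and $J=\{j:\mu_j>0\}$. Then $z_j>\theta$ for $j\in J$, and $z_j<\theta$ for $j\notin J$. So $\pi$ is affine near $z$, and its derivative is the orthogonal projection onto

$$L:=\Big\{v:\ v_j=0\text{ for }j\notin J,\ \sum_jv_j=0\Big\}.$$

Thus, $F$ is $C^1$ near $z$, and $F'(z)=c'(\mu)\Pi_L+\mathrm{Id}-\Pi_L$. This operator is block triangular with respect to $L\oplus L^\perp$. Consequently,

$$\det F'(z)=\det\big(c'(\mu)_L\big)\quad\text{if }L\ne\{0\}. \tag{7}$$

The set $F(E)$ has measure zero because $F$ is Lipschitz. The critical values of $F$ on the complement of $E$ have measure zero by Sard's theorem. Choose $w$ outside both sets, with $\max_j|w_j|\le\eta/2$. The degree at $w$ is then the sum of the signs of $\det F'(z)$ over the finite set $F^{-1}(w)$. Since the degree is $1$, there exists $z\notin E$ with

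$$F(z)=w,\qquad\det F'(z)>0 .$$

Let $\theta,\mu,J,L$ correspond to this $z$, and let $x=x(\mu)$. We have $c_j(\mu)-w_j=\mu_j-z_j$. This number equals $-\theta$ for $j\in J$, and is larger than $-\theta$ for $j\notin J$. Hence, for $i\in J$ and every $j$,

$$f(x,y_i)-f(x,y_j)=c_i(\mu)-c_j(\mu)\le w_i-w_j\le\eta .$$

Together with (6), this gives

$$f(x,y_i)<0,\quad\forall\,i\in J. \tag{8}$$

Write $J=\{i_0,\dots,i_k\}$. Since $f(x,x)\ge0$, (8) implies that $k\ge1$. The vectors $b_l:=e_{i_l}-e_{i_0}$, $l=1,\dots,k$, form a basis of $L$. By the chain rule,

$$\langle c'(\mu)b_l,b_j\rangle=\big\langle\nabla_x[f(x,y_{i_j})-f(x,y_{i_0})],\,y_{i_l}-y_{i_0}\big\rangle .$$

It follows from (7) that $\Delta_f(x;y_{i_0},\dots,y_{i_k})>0$. Also, $x$ is a convex combination of $y_{i_0},\dots,y_{i_k}$ with positive weights. Therefore, (8) contradicts (5). □

If the inequality on the right of (5) is required regardless of the sign of $\Delta_f$, one obtains the diagonal quasiconvexity of Zhou and Chen [7]. For problem (4), the determinant does not depend on $h$.

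**Corollary 3.1** *Let $T$ be $C^1$ and $h$ be lsc on $K$. Suppose that, for all $x\in K$ and all subspaces $V\ne\{0\}$,*

$$\det T'(x)_V>0\ \Longrightarrow\ x\notin\operatorname{conv}\{y\in K\cap(x+V):\varphi(x,y)<0\}.$$

*Then $(T,h)$ has the MVIP on $K$. This holds, in particular, if $h$ is convex on $K\cap(x+V)$ whenever $\det T'(x)_V>0$.*

*Proof* The bifunction $\varphi$ satisfies $(f0)$. It satisfies $(f1)$ because

$$\varphi(x,y)-\varphi(x,y')=\langle T(x),y-y'\rangle+h(y)-h(y').$$

Moreover, $\Delta_\varphi(x;y_0,\dots,y_k)=G_{T'(x)}(y_1-y_0,\dots,y_k-y_0)$. If this number is positive and $V$ is the span of the vectors $y_i-y_0$, then $\det T'(x)_V>0$ and all the $y_i$ lie in $x+V$. So (5) holds, and Theorem 3.1 applies.

For the last assertion, note that $\varphi(x,\cdot)$ is then convex on $K\cap(x+V)$ and vanishes at $x$. □

Gradients admit a second, elementary argument. It is a directional form of the optimality condition for differences of convex functions (cf. [22]).

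**Proposition 3.1** *Let $T=\nabla\phi$ be $C^1$ and $h$ be lsc on $K$. If $N(h)\subset\Lambda_1(T'(x))$ for all $x\in K$, then $(T,h)$ has the MVIP on $K$.*

*Proof* Let $x$ minimize $\phi+h$ on a compact convex set $D\subset K$. Take $y\in D\setminus\{x\}$ and put $d=y-x$. If $d\in N(h)$, then $\phi$ is concave on $[x,y]$, so

$$\langle T(x),d\rangle\ge\phi(y)-\phi(x)\ge h(x)-h(y).$$

If $d\notin N(h)$, then $h$ is convex on $[x,y]$. For $t\in\,]0,1[$ we get

$$0\le\phi(x+td)-\phi(x)+t\,(h(y)-h(x)).$$

Dividing by $t$ and letting $t\to0$ gives $\varphi(x,y)\ge0$. Hence, $x\in S(T;h;D)$. □

Next we construct problems without solutions.

**Proposition 3.2** *Let $T$ be $C^1$ on $K$, let $x_0\in\operatorname{int}K$, and let $V,M,c$ be as in Lemma 2.3 for $A=T'(x_0)$. Set*

$$D_r:=\{x_0+v:\ v\in V,\ \langle Mv,v\rangle\le r^2\}.$$

*The following holds for all sufficiently small $r>0$, and for every $r>0$ with $D_r\subset K$ if $T$ is affine. If $h$ is lsc and*

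$$2h(x_0)>h(x_0+u)+h(x_0-u)\quad\text{for some }u\text{ with }x_0\pm u\in D_r, \tag{9}$$

*then $S(T-T(x_0);\lambda h;D_r)=\emptyset$ for all sufficiently small $\lambda>0$.*

*Proof* Let $x=x_0+v\in S(T-T(x_0);0;D_r)$. By the form of the normal cone to $D_r$ relative to $x_0+V$, there is $s\ge0$ with $\Pi_V(T(x)-T(x_0))+sMv=0$. By (3),

$$c\|v\|\le\|T(x_0+v)-T(x_0)-Av\| .$$

The right-hand side is $o(\|v\|)$, and it vanishes if $T$ is affine. So $v=0$ for the values of $r$ in the statement. Fix such an $r$.

Suppose that $x_k\in S(T-T(x_0);\lambda_kh;D_r)$ with $\lambda_k\downarrow0$. For every $y\in D_r$,

$$\langle T(x_k)-T(x_0),y-x_k\rangle\ge\lambda_k\big(\min_{D_r}h-h(y)\big).$$

Hence, every cluster point of $(x_k)$ belongs to $S(T-T(x_0);0;D_r)$, and so $x_k\to x_0$.

Choose a polytope $P\subset D_r$ that is a neighborhood of $x_0$ in $x_0+V$, and let $\beta$ be the largest value of $h$ at its vertices. For large $k$, we can write

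$$x_k=(1-\varepsilon_k)x_0+\varepsilon_kz_k,\qquad z_k\in P,\quad 0\le\varepsilon_k\to0 .$$

Since $x_k$ is a solution, $h$ has an affine minorant on $D_r$ that agrees with $h$ at $x_k$. Evaluating this minorant at $x_0\pm u$ and at the vertices of $P$, we obtain

$$h(x_k)\le(1-\varepsilon_k)\,\frac{h(x_0+u)+h(x_0-u)}2+\varepsilon_k\beta .$$

As $h$ is lsc, letting $k\to+\infty$ contradicts (9). □

### 3.2 Affine Operators

We can now prove the main characterization.

**Theorem 3.2** *Suppose that $(H)$ holds, and let $A\in\mathbb R^{n\times n}$ be arbitrary. The following assertions are equivalent:*

(a) *$(x\mapsto Ax+a,\ \lambda h)$ has the MVIP on $K$ for all $a\in\mathbb R^n$ and all $\lambda>0$.*

(b) *$S(A,a;\lambda h;D)\ne\emptyset$ for all $a\in\mathbb R^n$, all $\lambda>0$, and all compact segments and ellipses $D\subset K$.*

(c) *$N(h)\subset\Lambda(A)$.*

*If $A$ is symmetric, they are also equivalent to:*

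(d) *$(x\mapsto Ax+a,\ h)$ has the MVIP on $K$ for all $a\in\mathbb R^n$.*

*Proof* Clearly, (a) implies (b) and (d). Set $O:=\operatorname{int}N(h)$. By Lemma 2.1(ii), $N(h)\subset\operatorname{cl}O$.

(c) ⇒ (a): Note that $N(\lambda h)=N(h)$. If $A$ is symmetric, apply Proposition 3.1. If it is not, then $O\subset\Lambda_2(A)$. By Lemma 2.2(ii), a subspace $V$ with $\det A_V>0$ does not meet $N(h)$. So $\lambda h$ is convex on $K\cap(x+V)$ for every $x\in K$, and Corollary 3.1 applies.

(b) ⇒ (c): Suppose that (c) fails. Since $\Lambda(A)$ is closed, $O\not\subset\Lambda(A)$. Lemma 2.3 provides $V$, $M$ and a vector $d\in V\cap N(h)$. Let $I$ be the segment associated with $d$ in Lemma 2.1(i). Choose $r>0$ such that $x+v\in K$ whenever $x\in I$, $v\in V$ and $\langle Mv,v\rangle\le r^2$.

By Lemma 2.1(i), there exist $x_0\in I$ and $u=sd$ satisfying (9). By Proposition 3.2, $S(A,-Ax_0;\lambda h;D_r)=\emptyset$ for all small $\lambda>0$. As $D_r$ is a segment or an ellipse, (b) fails.

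(d) ⇒ (c), for symmetric $A$: Suppose that $d\in N(h)$ and $\langle Ad,d\rangle>0$. Take a compact segment $D\subset K$, parallel to $d$, on which $h$ is not convex. Let $\overline h$ be the largest convex minorant of $h$ on $D$. There is $x_0\in\operatorname{ri}D$ with $\overline h(x_0)<h(x_0)$. Take $p\in\partial\overline h(x_0)$ and put $a=-Ax_0-p$.

If $x\in S(A,a;h;D)$, then $y\mapsto h(x)-\langle Ax+a,y-x\rangle$ is an affine minorant of $h$ on $D$. It follows that $\overline h(x)=h(x)$, so $x\ne x_0$, and that $p-A(x-x_0)\in\partial\overline h(x)$. Monotonicity of $\partial\overline h$ gives $\langle A(x-x_0),x-x_0\rangle\le0$. This is impossible, because $x-x_0$ is a nonzero multiple of $d$. So (d) fails. □

For nonsymmetric matrices, condition (c) can be made more explicit. The inertia argument below is of the kind used for generalized convex quadratic functions in [23].

**Corollary 3.2** *Suppose that $(H)$ holds. Let $A$ be nonsymmetric and $B=(A+A^\top)/2$.*

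(i) *If $\det A>0$, or if $B$ does not have exactly one negative eigenvalue (counted with multiplicity), then assertion (a) of Theorem 3.2 holds iff $h$ is convex.*

(ii) *Suppose that $\det A<0$, and that $B$ is invertible and has exactly one negative eigenvalue. Then (a) holds iff $h$ is convex along every $d$ such that*

$$q(d):=\langle AB^{-1}A^\top d,d\rangle>0 .$$

*Proof* By Lemma 2.1(ii), condition (c) is equivalent to $N(h)\subset\operatorname{cl}\operatorname{int}\Lambda_2(A)$.

(i) Suppose that $\operatorname{int}\Lambda_2(A)\neq\emptyset$. Then $B\ne0$, as in the proof of Lemma 2.2, so some $d\in\Lambda_2(A)$ has $\langle Bd,d\rangle<0$. By Lemma 2.2(i), $B$ is positive semidefinite on a hyperplane, and hence it has exactly one negative eigenvalue. By Lemma 2.2(ii), $\det A\le0$. Under the hypothesis of (i), the interior is therefore empty.

(ii) Let $d\neq0$ and $w=B^{-1}A^\top d$. Then $H_d$ is the $B$-orthogonal complement of $w$, and $\langle Bw,w\rangle=q(d)$. By Sylvester's law of inertia, the form of $B$ is positive definite on $H_d$ if $q(d)<0$, and it takes a negative value on $H_d$ if $q(d)>0$.

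The vectors with $\langle Ad,d\rangle<0$ are dense in $\operatorname{int}\Lambda_2(A)$. So Lemma 2.2(i) shows that $q\le0$ on this interior.

Conversely, let $q(d)<0$. Then $d\notin H_d$, since otherwise $\langle Bd,d\rangle=0$ would contradict positive definiteness on $H_d$. Apply (2) to a basis of $H_d$. It shows that $\langle Ad,d\rangle$ has the sign of $\det A$, which is negative. By Lemma 2.2(i), $d\in\Lambda_2(A)$.

Finally, $q$ is congruent to the form of $B^{-1}$, so $\{q\le0\}$ is the closure of $\{q<0\}$. Therefore, $\operatorname{cl}\operatorname{int}\Lambda_2(A)=\{q\le0\}$. □

**Remark 3.1** (i) In case (ii) above, $\{q\le0\}$ is a double Lorentz cone, so nonconvex functions do occur in every dimension $n\ge2$. For $h(x)=\frac12\langle Qx,x\rangle$ with $Q$ symmetric, the S-lemma [24] shows that the condition holds iff $Q-\theta AB^{-1}A^\top$ is positive semidefinite for some $\theta\ge0$.

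(ii) If $n=2$, then $G_A(d,v)=\det A\cdot\det[d\ v]^2$. Thus, a nonsymmetric $A$ has $\Lambda(A)=\Lambda_1(A)$ when $\det A\le0$, and $\Lambda(A)=\{0\}$ when $\det A>0$.

(iii) For nonsymmetric $A$, (d) does not imply (a). Indeed, the gradient inequality gives $S(T+\nabla g;h-g;D)\subset S(T;h;D)$ for every differentiable convex $g$. Take

$$A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix},\qquad h(x)=\tfrac12(5x_2^2-x_1^2),\qquad g(x)=\tfrac32x_2^2 .$$

The matrix $A'=A+\operatorname{diag}(0,3)$ has determinant $-1$, and $(h-g)(x)=\frac12\langle A'x,x\rangle$. By (ii), the pair $(A',h-g)$ satisfies (c), and so $(A,h)$ satisfies (d). However, $\det A=2$ and $h$ is not convex, so $(A,h)$ does not satisfy (a).

### 3.3 Nonlinear Operators and Quasiconvex Functions

The same alternative between a potential and a determinant condition holds for analytic operators, once the permitted directions of nonconvexity are prescribed.

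**Theorem 3.3** *Let $K$ be open and convex, and let $T:K\to\mathbb R^n$ be real analytic. Let $C\subset\mathbb R^n\setminus\{0\}$ be an open set that is invariant under multiplication by nonzero scalars. Then $(T,h)$ has the MVIP on $K$ for every lsc $h:K\to\mathbb R$ with $N(h)\subset C$ iff at least one of the following holds:*

(i) *$T$ is a gradient, and $C\subset\Lambda_1(T'(x))$ for all $x\in K$.*

(ii) *$C\subset\Lambda_2(T'(x))$ for all $x\in K$.*

*Each of these conditions remains sufficient if $T$ is only $C^1$.*

*Proof* Condition (i) is sufficient by Proposition 3.1. Condition (ii) is sufficient by Lemma 2.2(ii), with $O=C$, and Corollary 3.1.

For necessity, suppose that $C\not\subset\Lambda(T'(x_0))$ for some $x_0\in K$. Lemma 2.3 provides $V$, $M$ and a unit vector $d\in V\cap C$. For small $\varepsilon>0$, the quadratic form $g(x)=(1-\varepsilon)\|x\|^2-\langle x,d\rangle^2$ satisfies $d\in N(g)\subset C$. It also satisfies (9) with $u$ a small multiple of $d$. By Proposition 3.2, the MVIP fails for $h=\lambda g-\langle T(x_0),\cdot\rangle$ when $\lambda$ is small. This is a contradiction, since $N(h)\subset C$.

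Hence, $C\subset\Lambda(T'(x))$ for all $x\in K$. If $T'(x)$ is symmetric everywhere, then $T$ is a gradient and (i) holds. Otherwise, by analyticity, $T'(x)$ is nonsymmetric on a dense subset of $K$, and (ii) follows by continuity. □

We turn to the quasiconvex case raised in [3]. Quasiconvexity of $h$, taken alone, turns out to give no advantage.

**Theorem 3.4** *Let $K$ be open and convex, and let $T:K\to\mathbb R^n$ be $C^1$. The following assertions are equivalent:*

(a) *$(T,h)$ has the MVIP on $K$ for every quasiconvex $C^\infty$ function $h$.*

(b) *$(T,h)$ has the MVIP on $K$ for every lsc function $h:K\to\mathbb R$.*

(c) *$T$ is the gradient of a concave function.*

*Proof* By Proposition 3.1, (c) implies (b), which implies (a).

Suppose that (c) fails. The set of points at which $T'$ is not both symmetric and negative semidefinite is then open and nonempty. The map $T$ cannot vanish identically on this set, so it contains a point $x_0$ with $b:=T(x_0)\neq0$. Put $A=T'(x_0)$.

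We claim that $\Lambda(A)\ne\mathbb R^n$. This is clear if the symmetric part $B$ of $A$ is not negative semidefinite. If it is, then $W\ne0$ and $G_B(d,v)\ge0$ for all $d,v$, so the claim follows from (1).

Since $\Lambda(A)$ is closed, it does not contain the dense open set $O=\{d:\langle b,d\rangle\ne0\}$. Lemma 2.3 provides $V$, $M$ and $d\in V\cap O$. The function $g(x)=\cos\langle b,x-x_0\rangle$ satisfies (9) with $u$ a small multiple of $d$. By Proposition 3.2, $S(T;h;D_r)=\emptyset$ for

$$h(x)=\lambda\cos\langle b,x-x_0\rangle-\langle b,x-x_0\rangle$$

and suitable $r>0$ and $\lambda\in\,]0,1[$. This $h$ is a decreasing smooth function of a linear form, so it is quasiconvex. Hence, (a) fails. □

### 3.4 Unbounded Feasible Sets

Theorem 3.2 supplies the hypothesis needed in the truncation argument of [3], which we now use.

**Theorem 3.5** *Suppose that $(H)$ holds and $N(h)\subset\Lambda(A)$. Let $K_0\subset K$ be nonempty, closed and convex, and let $\psi(x):=\langle Ax,x\rangle+h(x)$ for $x\in K_0$. Suppose that, for each $u\in K_0^\infty\setminus\{0\}$, there exists $y\in K_0$ such that*

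$$\psi^\infty(u)+\langle a-A^\top y,u\rangle>0. \tag{10}$$

*Then $S(A,a;h;K_0)$ is nonempty and compact.*

*Proof* Consider any sequence $(x_k)$ in $K_0$ such that, for each $y\in K_0$, we have $\varphi(x_k,y)\ge0$ for all large $k$. This inequality reads

$$\psi(x_k)+\langle a-A^\top y,x_k\rangle\le h(y)+\langle a,y\rangle .$$

If the sequence were unbounded, a subsequence would satisfy $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u\in K_0^\infty\setminus\{0\}$. Dividing by $\|x_k\|$ would then contradict (10). So the sequence is bounded. Its cluster points are solutions on $K_0$, because $\varphi(\cdot,y)$ is usc.

By Theorem 3.2, for all large $k$ there is a solution $x_k$ on $\{x\in K_0:\|x\|\le k\}$. This sequence has the above property, so $S(A,a;h;K_0)\neq\emptyset$. Every sequence in $S(A,a;h;K_0)$ also has this property, which proves compactness. □

If $A$ is copositive on $K_0$, then $\psi^\infty\ge h^\infty$, so (10) follows from the asymptotic condition of [3, Corollary 3.1]. Consider also the growth assumption of [3]:

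$(h0)$ $\displaystyle\liminf_{x\in K,\ \|x\|\to+\infty}h(x)/\|x\|^2\ge0$.

Under $(h0)$, we have $\psi^\infty(u)=+\infty$ whenever $\langle Au,u\rangle>0$. We call $A$ *strictly copositive on $K^\infty$* if $\langle Au,u\rangle>0$ for all $u\in K^\infty\setminus\{0\}$.

**Corollary 3.3** *Let $K$ be closed, and suppose that $(H)$ and $(h0)$ hold. Below, $K_0$ ranges over the nonempty closed convex subsets of $K$.*

(i) *Let $A$ be strictly copositive on $K^\infty$. Then $S(A,a;\lambda h;K_0)$ is nonempty and compact for all $a$, all $\lambda>0$ and all $K_0$ iff $N(h)\subset\Lambda(A)$.*

(ii) *Let $A\ne0$ be symmetric, and either positive semidefinite or strictly copositive on $K^\infty$. Then the equivalence*

$$\begin{aligned}&S(A,a;h;K_0)\text{ is nonempty and compact}\\&\quad\iff h^\infty(u)+\langle a,u\rangle>0,\quad\forall\,u\in(K_0^\infty\cap\operatorname{Ker}A)\setminus\{0\}\end{aligned}\tag{11}$$

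*holds for all $a$ and all $K_0$ iff $h$ is convex along every $d$ with $\langle Ad,d\rangle>0$.*

*Proof* In both parts, necessity follows from Theorem 3.2 by taking compact sets $K_0$, for which the second line of (11) is vacuous. Sufficiency in (i) follows from Theorem 3.5. It also covers the strictly copositive case of (ii), where both sides of (11) are true.

It remains to prove sufficiency when $A\ne0$ is symmetric and positive semidefinite. Then $\Lambda(A)=\operatorname{Ker}A$ has empty interior, so $h$ is convex by Lemma 2.1(ii). The solutions are therefore the minimizers on $K_0$ of the lsc convex function $\frac12\langle Ax,x\rangle+\langle a,x\rangle+h(x)$. The asymptotic function of its restriction to $K_0$ equals $h^\infty+\langle a,\cdot\rangle$ on $K_0^\infty\cap\operatorname{Ker}A$, and $+\infty$ elsewhere. An lsc proper convex function has a nonempty compact set of minimizers iff its asymptotic function is positive outside the origin (see [20]). This gives (11). □

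**Remark 3.2** The equivalence (11) is stated for convex $h$ in [3, Corollary 3.3], under an assumption $(A0)$ which makes $A$ symmetric and copositive on a neighborhood of each nonzero $u\in K^\infty$. If $\langle Au,u\rangle=0$ for one such $u$, then the quadratic form has a local minimum at $u$, so $A$ is positive semidefinite. Thus, every nonzero matrix satisfying $(A0)$ is covered by Corollary 3.3(ii).

### 3.5 A Comparison with Equilibrium Problems

The next example shows that our existence results are not consequences of the usual hypotheses on the bifunction $\varphi$. It also shows that conditions such as copositivity, which involve only the quadratic form of $A$, cannot decide solvability.

**Example 3.1** Let $K=\mathbb R^2_+$, $\omega\in\mathbb R$, and

$$A=\begin{pmatrix}1&2-\omega\\2+\omega&1\end{pmatrix},\qquad h(x)=\langle Ax,x\rangle=x_1^2+4x_1x_2+x_2^2 .$$

The quadratic form does not depend on $\omega$, and $A$ is strictly copositive on $K$. Moreover, $\det A=\omega^2-3$ and $N(h)=\{d:\langle Ad,d\rangle<0\}$. By Remark 3.1(ii) and Corollary 3.3(i), the set $S(A,a;\lambda h;K_0)$ is nonempty and compact for all $a$, all $\lambda>0$ and all nonempty closed convex $K_0\subset K$ if and only if

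$$|\omega|\le\sqrt3 .$$

Take $0<|\omega|\le\sqrt3$, so that the operator has no potential. Put $z=(1,1)$, $\lambda=1$ and $a=-Az-\nabla h(z)$. A direct computation gives

$$\varphi(z+sv,z+tv)=(t-s)(2s+t)\langle Av,v\rangle .$$

For $v=(1,-1)$, we have $\langle Av,v\rangle=-2$. This has three consequences.

- Since $\varphi(z,z\pm v)=-2$, the bifunction is not diagonally quasiconvex. So the results of [6,7] do not apply.
- Since $\varphi(z+v,z-v)=\varphi(z-v,z+v)=4$, it is not quasimonotone, and hence not pseudomonotone as required in [10].
- No point $x\in[z-v,z+v]$ satisfies both $\varphi(z+v,x)\le0$ and $\varphi(z-v,x)\le0$. So the finite intersection property of [9] fails on this segment.

For $v=(1,1)$, we obtain $\varphi(z+v,z-v)=\varphi(z-v,z+v)=-12$. This is a cycle of strict improvements, which is excluded in [8].

## 4 Conclusions

For bifunctions that are smooth in their first argument, the convexity assumption in Ky Fan's inequality is needed only on simplices with a positive Jacobian determinant. Under $(H)$, this fact and an elementary argument for gradients account for all pairs $(A,h)$ whose mixed variational inequalities are solvable on every compact convex set, for every constant term and every positive multiple of $h$. The same two arguments describe the analytic operators that are compatible with a prescribed open cone of nonconvex directions.

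Two problems remain open. For a nonsymmetric matrix, we have not characterized the MVIP at a single value of $\lambda$, and Remark 3.1(iii) shows that the answer must be different. On a fixed unbounded set, condition (10) is only claimed to be sufficient; exact conditions are obtained here only in the settings of Corollary 3.3.

## References

1. Goeleven, D.: Complementarity and Variational Inequalities in Electronics. Academic Press, London (2017)
2. Konnov, I., Volotskaya, E.O.: Mixed variational inequalities and economic equilibrium problems. J. Appl. Math. **2**, 289–314 (2002)
3. Iusem, A., Lara, F.: Existence results for noncoercive mixed variational inequalities in finite dimensional spaces. J. Optim. Theory Appl. **183**, 122–138 (2019)
4. Wang, M.: The existence results and Tikhonov regularization method for generalized mixed variational inequalities in Banach spaces. Anal. Math. Phys. **7**, 151–163 (2017)
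5. Iusem, A., Lara, F.: A note on "Existence results for noncoercive mixed variational inequalities in finite dimensional spaces". J. Optim. Theory Appl. **187**, 607–608 (2020)
6. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
7. Zhou, J.X., Chen, G.: Diagonal convexity conditions for problems in convex analysis and quasi-variational inequalities. J. Math. Anal. Appl. **132**, 213–225 (1988)
8. Khanh, P.Q., Quan, N.H.: Versions of the Weierstrass theorem for bifunctions and solution existence in optimization. SIAM J. Optim. **29**, 1502–1523 (2019)
9. Cotrina, J., Svensson, A.: Finite intersection property for bifunctions and existence for quasi-equilibrium problems. arXiv:2002.04769 (2020)
10. Lara, F.: On nonconvex pseudomonotone equilibrium problems with applications. Set-Valued Var. Anal. **30**, 355–372 (2022)
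11. Grad, S.-M., Lara, F.: Solving mixed variational inequalities beyond convexity. J. Optim. Theory Appl. **190**, 565–580 (2021)
12. John, R.: A note on Minty variational inequalities and generalized monotonicity. In: Generalized Convexity and Generalized Monotonicity, Lecture Notes in Econom. and Math. Systems, vol. 502, pp. 240–246. Springer, Berlin (2001)
13. Lassonde, M.: Convex KKM maps, monotone operators and Minty variational inequalities. arXiv:1503.06363 (2015)
14. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
15. Saigal, R., Simon, C.: Generic properties of the complementarity problem. Math. Program. **4**, 324–335 (1973)
16. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
17. Simsek, A., Ozdaglar, A., Acemoglu, D.: Generalized Poincaré–Hopf theorem for compact nonsmooth regions. Math. Oper. Res. **32**, 193–214 (2007)
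18. Arefizadeh, S., Nedić, A.: Existence of solutions for non-monotone variational inequalities and implications for games. arXiv:2512.16141 (2025)
19. Tarski, A.: A lattice-theoretical fixpoint theorem and its applications. Pac. J. Math. **5**, 285–309 (1955)
20. Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)
21. Dacorogna, B.: Direct Methods in the Calculus of Variations, 2nd edn. Springer, New York (2008)
22. Toland, J.F.: Duality in nonconvex optimization. J. Math. Anal. Appl. **66**, 399–415 (1978)
23. Crouzeix, J.-P., Ferland, J.A.: Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons. Math. Program. **23**, 193–205 (1982)
24. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**, 371–418 (2007)
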